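# Adaptive Recovery of Signals: Minimax Accuracy and the Necessary Range of Time Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed in Gaussian noise of level $\sigma$. An unknown filter of order $T$ and norm at most $\rho/\sqrt{2T+1}$ reproduces it, up to a small bias, within distance $L$ of the point of interest. For $L=3T$, Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015) recovered the value at this point with error of order $\sigma\rho^4\sqrt{\ln T/T}$. We determine the minimax error up to absolute constants, for every norm, every bias level and every $L\le 3T$. There are two thresholds. For $L<T$, no estimator improves in order on a single observation. For $T\le L<2T$, the error contains a term $\sigma\rho(2T-L)^{1/4}/\sqrt T$. At $L=2T$ this term vanishes, and for an unbiased filter the error is $\sigma\min\{1,\rho^2\sqrt{\ln(e+T/\rho^4)/T}\}$. The upper bounds are attained by convex optimization and extend to prediction.

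**Keywords:** adaptive estimation, linear oracle, minimax rates, convex optimization, harmonic oscillations

## 1. Introduction

Suppose that a deterministic sequence $x=(x_\tau)_{\tau\in\mathbb Z}$ of complex numbers is observed as

$$y_\tau=x_\tau+\sigma\zeta_\tau, \tag{1}$$

where the real and imaginary parts of the $\zeta_\tau$ are independent $\mathcal N(0,1)$ variables and $\sigma$ is known. The task is to estimate one value of $x$, which we take to be $x_0$.

If $x$ lies in a known convex, compact and symmetric set, a linear estimator is nearly minimax (Ibragimov and Khasminskii, 1984; Donoho, 1994). A line of work initiated by Nemirovski (see Nemirovski, 2000) assumes only that a good linear estimator exists. This *oracle* is a filter of order $T$ and norm at most $\rho/\sqrt{2T+1}$, and its bias is at most $\sigma\theta\rho/\sqrt{2T+1}$ at every instant $|\tau|\le L$. Its error is of order $\sigma\rho(1+\theta)/\sqrt T$, but it is unknown and may depend on $x$.

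Juditsky and Nemirovski (2009, Theorem 4) and Harchaoui et al. (2015, Theorem 5) showed that for $L\ge3T$ a convex program achieves the error

$$O(1)\,\sigma\rho^4\big(\theta+\sqrt{\ln T}\big)/\sqrt T. \tag{2}$$

The second paper remarks that sample duplication lowers $\rho^4$ to $\rho^3$. It gives a lower bound of order $\sigma\rho^2\sqrt{\ln T/(L+T)}$ for moderate $\rho$, and leaves the gap open. Least-squares filters give $\rho^3\sqrt{\ln T}$ (Ostrovsky et al., 2016) and $\rho^3+\rho^2\sqrt{\ln T}$ (Ostrovskii et al., 2018) in the numerator of (2). These bounds require in addition that $x$ be close to a low-dimensional shift-invariant subspace. For signals lying in such a subspace, Ostrovskii (2024) obtained nearly minimax bounds in the $\ell_2$-loss.

In these works the range of invariance $L$ is taken as large as the analysis requires. Yet invariance is the only source of information about the oracle, which raises the following question.

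> *On how long an interval must the oracle be valid for adaptation to be possible, and what accuracy does each length allow?*

We show that for all $T\ge1$, $\rho\ge1$, $\theta\ge0$ and $0\le L\le3T$, the minimax error is, up to absolute constants,

$$
\begin{cases}
\sigma, & L<T,\\[4pt]
\sigma\min\left\{1,\ \dfrac{\rho^2\big(\theta+\sqrt{\ln(e+T/\rho^4)}\big)+\rho\,(2T-L)_+^{1/4}}{\sqrt T}\right\}, & L\ge T .
\end{cases} \tag{3}
$$

Thus adaptation is impossible at $L=T-1$ and possible at $L=T$. For fixed $\rho$ and $\theta$, the rate is $T^{-1/4}$ when $T\le L\le(2-c)T$ with $0<c<1$, and it is $\sqrt{\ln T/T}$ when $2T\le L\le 3T$. In the last range, (3) replaces $\rho^4$ in (2) by $\rho^2$ and gives the exact logarithm, under a weaker assumption on the signal. One polynomial-time procedure covers all $L\ge T$. We also prove a counterpart for prediction and apply the result to harmonic oscillations.

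Both terms in (3) have analogues in the Gaussian sequence model. The logarithm is that of estimating the sum of a sparse vector (Cai and Low, 2004; in sharp form, Collier et al., 2017). The fourth root is the detection radius behind the lower bounds for quadratic functionals (Ingster and Suslina, 2003). Our lower bounds embed these two problems in the class of signals considered here.

## 2. Problem statement

**Filters.** Intervals are intervals of integers. A filter is a finitely supported sequence $q$, acting by $[q*x]_\tau=\sum_iq_ix_{\tau-i}$. We write $q^{*k}$ for its $k$-th convolution power and $\delta_j$ for the unit spike at $j$, with $q^{*0}=\delta_0$. The shift is $[\Delta x]_\tau=x_{\tau-1}$. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the operator norm of a matrix, and $\|v\|_U$ is the norm of the restriction of $v$ to $U$. The letters $c,C$ denote positive absolute constants.

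**Fourier transform.** For a finitely supported $v$, put $v(\omega)=\sum_\tau v_\tau\omega^\tau$. Let $N$ be the length of the filter support, as defined below, and let $\Gamma$ be the set of roots of unity of degree $2N$. If $v$ is supported on an interval of at most $2N$ points, then

$$\sum_{\omega\in\Gamma}|v(\omega)|^2=2N\|v\|^2. \tag{4}$$

### 2.1. Simple signals

We use the classes of Harchaoui et al. (2015, Definitions 1 and 7), in a notation that covers both. Fix integers $T\ge1$ and $L,h\ge0$.

| Setting | Filter support $A$ | Invariance window $W$ | Length $N$ | Reach $H$ |
|---|---|---|---|---|
| bilateral | $[-T,T]$ | $[-L,L]$ | $2T+1$ | $T$ |
| predictive | $[h,h+T]$ | $[-L,0]$ | $T+1$ | $T+h$ |

**Definition 1.** *Let $\rho\ge1$, $\theta\ge0$ and $\varepsilon=\rho/\sqrt N$. A signal $x$ is simple if there is a filter $\phi$ supported on $A$, called the oracle, such that*

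$$\|\phi\|\le\varepsilon,\qquad |x_\tau-[\phi*x]_\tau|\le\sigma\theta\varepsilon\quad\text{for all }\tau\in W. \tag{5}$$

*The class of simple signals is denoted $\mathcal S_{L,T}(\theta,\rho)$ in the bilateral setting and $\mathcal S^h_{L,T}(\theta,\rho)$ in the predictive one.*

We measure accuracy on a class $\mathcal X$ by the minimax confidence radius

$$\mathcal R(\mathcal X)=\inf\Big\{r:\ \exists\,\widehat x\ \text{ such that }\ \sup_{x\in\mathcal X}P_x\big(|\widehat x-x_0|>r\big)\le\tfrac18\Big\}.$$

Estimators may be randomized. They may use all of $y$ in the bilateral setting, and $(y_\tau)_{\tau\le-h}$ in the predictive one. Throughout, we put

$$\kappa=\sqrt{2\ln(e+N/\rho^4)},\qquad D=\min\{T+1,\,(2H-L)_+\},\qquad \psi=\frac{\rho^2(\kappa+\theta)+\rho D^{1/4}}{\sqrt N}. \tag{6}$$

In the bilateral setting with $L\ge T$, we simply have $D=(2T-L)_+$.

### 2.2. Recovery of simple signals: lower bounds

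**Theorem 2.** *In the bilateral setting, for all $T\ge1$, $\rho\ge1$ and $\theta\ge0$:*

*(i) if $L<T$, then $\mathcal R(\mathcal S_{L,T}(\theta,\rho))\ge\sigma/4$;*

*(ii) if $T\le L\le3T$, then $\mathcal R(\mathcal S_{L,T}(\theta,\rho))\ge c\,\sigma\min\{1,\psi\}$.*

**Remark.** Both thresholds can be seen on one example. Place a large spike at an instant $-p$ outside $W$, and let a causal oracle propagate it:

$$x=M\Delta^{-p}(\delta_0+\phi+\phi*\phi+\cdots).$$

If $p\le T$, then $x_0$ can be set by a single coefficient of $\phi$, which the other observations need not reveal. If $T<p\le2T$, the leading term of $x_0$ is a quadratic form in $2T+1-p$ coefficients of $\phi$, each observed in noise. This produces the fourth root. If $p>2T$, the linear and quadratic terms both vanish.

## 3. Adaptive recovery procedures

Assume that $L\ge H$. The value $[\phi*x]_0$ depends on $x$ through the interval $I=-A$, and $I\cup\{0\}\subset W$. Define

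$$I_0=\{\tau\in I:\ \tau-A\subset W\},\qquad J=I\setminus I_0,\qquad U=I_0-A\subset W.$$

In both settings $|J|\le2D$, and $U$ is an interval of at most $2N-1$ points. The sets $I_0$ and $U$ may be empty.

**Independent copies.** We use the Gaussian duplication device recalled by Harchaoui et al. (2015). Draw independent copies $\eta^{(1)},\eta^{(2)},\eta^{(3)}$ of $\zeta$, with average $\bar\eta$, and set

$$y^{(j)}=y+\varsigma(\eta^{(j)}-\bar\eta),\qquad\varsigma=\sqrt3\,\sigma.$$

For each real coordinate, the covariance of copies $j$ and $k$ is $\sigma^2+3\sigma^2(\mathbb 1\{j=k\}-1/3)$. Hence $y^{(j)}=x+\varsigma\zeta^{(j)}$, where the $\zeta^{(j)}$ are independent copies of $\zeta$.

**Idea.** Let $b$ be any filter, let $z=y^{(1)}-b*y^{(1)}$ be its residual, and let $f=x-\phi*y^{(1)}$ be the error of the oracle. Since convolutions commute,

$$x-b*x=\phi*z+f-b*f. \tag{7}$$

Commutativity also drives the analysis of Juditsky and Nemirovski (2009). We use it here to locate the bias of $b$. Each convolution on the right of (7) has one *known* factor, $z$ or $b$, and one unknown factor of small Euclidean norm. On $I_0$, the bias is therefore close to the span of the frequencies at which $z$ or $b$ is large, and this span is observable.

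Correcting $b$ on that span, and on the coordinates in $J$, gives a pilot estimate of $x$ on $I$. Its error is a small vector plus Gaussian noise in a subspace of dimension roughly $\rho^4+D$. We then fit a second filter to the pilot by ridge regression. Regularization allows us to pay only the fourth root of that dimension. Ridge weights are used in a similar way to impute a matrix entry in the synthetic control literature (Amjad et al., 2018; Ben-Michael et al., 2021).

### 3.1. Accuracy bounds

**Algorithm A.** Given $\sigma$, $A$, $W$, $\rho$, $\theta$ and a confidence parameter $u\ge1$, put

$$B=\rho(\kappa+\theta+u)+\sqrt u\,(2D)^{1/4},\qquad\mu=\varsigma B/\varepsilon.$$

1. For $b$ supported on $A$, let $z^b=\mathbb 1_U\cdot(y^{(1)}-b*y^{(1)})$. Find a solution $\widehat b$, accurate to $\varsigma^2$ in the objective, of
$$\min_{\|b\|\le\varepsilon}\ \Psi(b),\qquad\Psi(b)=\sum_{\omega\in\Gamma}\Big(\frac{|z^b(\omega)|}{\sqrt{2N}}-\varsigma\kappa\Big)_+^2. \tag{8}$$

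2. Form the set of frequencies
$$S=\big\{\omega\in\Gamma:\ |z^{\widehat b}(\omega)|>2\varsigma\kappa\sqrt{2N}\ \text{ or }\ |\widehat b(\omega)|>1\big\}.$$
Let $V\subset\mathbb C^I$ be spanned by the vectors $(\omega^{-\tau})_{\tau\in I}$, $\omega\in S$, and $\delta_j$, $j\in J$. With $\Pi$ the orthogonal projector onto $V$, compute on $I$
$$\widetilde x=\Pi y^{(2)}+(1-\Pi)(\widehat b*y^{(2)}).$$

3. Let $\widehat a$ minimize $\|\widetilde x-a*y^{(1)}\|_I^2+\mu^2\|a\|^2$ over filters $a$ supported on $A$. Output $\widehat x=[\widehat a*y^{(3)}]_0$.

Problem (8) is a second-order cone program with $O(N)$ variables, and the other steps take $O(N^3)$ arithmetic operations. In the bilateral setting, only the observations with $|\tau|\le3T$ are used.

**Theorem 3.** *Let $L\ge T$ and $x\in\mathcal S_{L,T}(\theta,\rho)$. With probability at least $1-6e^{-u^2/2}$, the output of Algorithm A satisfies*

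$$|\widehat x-x_0|\le\frac{66\,\sigma}{\sqrt N}\Big[\rho^2(\kappa+\theta+u)+\rho\sqrt u\,(2D)^{1/4}\Big]. \tag{9}$$

Take $u=3$, so that $6e^{-u^2/2}<1/8$, and note that the estimator $y_0$ has radius at most $3\sigma$. Theorems 2 and 3 then give (3).

**Corollary 4.** *For all $T\ge1$, $\rho\ge1$ and $\theta\ge0$, up to absolute constants,*

$$\mathcal R(\mathcal S_{L,T}(\theta,\rho))\asymp\begin{cases}\sigma,&0\le L<T,\\ \sigma\min\{1,\psi\},&T\le L\le3T.\end{cases}$$

**Remark.** For $\theta\le1$ and $\psi\le1$, the price of adaptation, that is, the ratio of the minimax error to the oracle's error bound, is of order $\rho\kappa+(2T-L)_+^{1/4}$. It is of the same order as at $L=3T$ exactly when $2T-L=O(\rho^4\kappa^4)$.

**Adaptation with respect to $\rho$.** When $L\ge2T$, nothing is lost by not knowing $\rho$. The proof intersects confidence sets, following Lepskii (1991) and Goldenshluger and Nemirovski (1997).

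**Corollary 5.** *Given $T,\theta,\sigma$ and $u\ge1$, there is a polynomial-time estimator $\bar x$ with the following property. For every $\rho\ge1$ and every $x\in\mathcal S_{2T,T}(\theta,\rho)$, with probability at least $1-5e^{-u^2/2}$,*

$$|\bar x-x_0|\le C\sigma\rho^2(\kappa+\theta+u)/\sqrt N.$$

### 3.2. Predictive estimation

In the predictive setting, Algorithm A uses only the observations with $-3H\le\tau\le-h$. The two thresholds become $L=T+h$ and $L=2(T+h)$.

**Theorem 6.** *Consider the predictive setting, with $N=T+1$ and $H=T+h$.*

*(i) If $L<H$, then $\mathcal R(\mathcal S^h_{L,T}(\theta,\rho))\ge\sigma/4$. This radius is infinite when $h\ge1$.*

*(ii) If $L\ge H$ and $x\in\mathcal S^h_{L,T}(\theta,\rho)$, then (9) holds with probability at least $1-6e^{-u^2/2}$.*

*(iii) If $h\le T$ and $H\le L\le3H$, then $\mathcal R(\mathcal S^h_{L,T}(\theta,\rho))\ge c\,\sigma\min\{1,\psi\}$.*

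Under the conditions of (iii), the minimax radius is thus of order $\sigma\psi$ whenever $\psi\le1$. For comparison, Theorem 10 of Harchaoui et al. (2015) assumes $L=3T+2h$ and has the factor $\rho^4$.

## 4. Denoising of harmonic oscillations: discussion

Let $\mathcal H_d$ be the set of sequences that satisfy some equation $p(\Delta)x=0$, where $p$ is a polynomial with $p(0)=1$ and $\deg p\le d$. It contains all sums of $d$ harmonic oscillations, with no separation between the frequencies.

We use the following known fact (Ostrovsky et al., 2016; see Ostrovskii, 2024, Proposition 2.2). If $T\ge d-1$, then for every such equation there is a filter supported on $[-T,T]$ that reproduces all solutions exactly and has squared norm at most $2d/(2T+1)$. In other words, $\mathcal H_d\subset\mathcal S_{2T,T}(0,\sqrt{2d})$.

**Corollary 7.** *Let $1\le d\le T$. For estimators based on $(y_\tau)_{|\tau|\le3T}$, the minimax radius on $\mathcal H_d$ is of order*

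$$\sigma\min\Big\{1,\ d\sqrt{\ln(e+T/d^2)/T}\Big\}.$$

The upper bound follows from Theorem 3 and the estimator $y_0$. The lower bound is step $2^\circ$ of Appendix A.1 with $\rho^2=d$ and $L=2T$. The signals used there agree on $[-3T,3T]$ with sums of at most $d$ harmonics.

Two questions are not settled here. First, Theorem 3 holds for all $L\ge T$, but we have not determined the minimax radius when $L/T\to\infty$. Second, our lower bounds are proved at a fixed confidence level, so we do not claim that the dependence of (9) on $u$ is optimal.

## Appendix A. Proofs

The bilateral and predictive settings are treated together.

### A.1. Proof of Theorem 2 and of Theorem 6 (i), (iii)

We use a standard mixture bound, with room for a small perturbation.

**Lemma 8.** *Let $(v,w)$ be a random pair of finitely supported sequences that takes finitely many values, and let $v'$ be an independent copy of $v$. Suppose that $\mathcal X$ contains $x^\circ$ and every realization of $x=x^\circ+v+w$. Suppose also that $|x_0-x^\circ_0|\ge2r$ always, and that*

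$$E\exp\big(\operatorname{Re}\langle v,v'\rangle/\sigma^2\big)\le2,\qquad E\|w\|\le\sigma/4.$$

*Then $\mathcal R(\mathcal X)\ge r$.*

**Proof.** Let $P^\circ$, $P'$ and $P$ be the laws of $y$ when the signal is $x^\circ$, $x^\circ+v$ and $x$, respectively. Integrating the product of two Gaussian likelihood ratios gives

$$\chi^2(P',P^\circ)=E\exp\big(\operatorname{Re}\langle v,v'\rangle/\sigma^2\big)-1\le1.$$

So the total variation distance between $P'$ and $P^\circ$ is at most $1/2$. Shifting the mean by $w$ moves a Gaussian law by at most $\|w\|/(2\sigma)$ in total variation. By convexity, $P$ is within $1/8$ of $P'$, and hence within $5/8$ of $P^\circ$.

If an estimator had radius $r'<r$, the event $\{|\widehat x-x^\circ_0|\le r'\}$ would have probability at least $7/8$ under $P^\circ$ and at most $1/8$ under $P$. This is a contradiction. ∎

We take $w=0$ except in step $4^\circ$.

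**$1^\circ$. The case $L<H$.** Let $m>0$, $x^\circ=(m/\varepsilon)\delta_{-H}$ and $x=x^\circ+m\delta_0$. Neither $H$ nor $-H$ belongs to $W$, so $x^\circ$ is simple with oracle $0$. For $\phi=\varepsilon\delta_H$ we have $\phi*x=m\delta_0+\varepsilon m\delta_H$, which agrees with $x$ on $W$. Hence $x$ is simple too.

Lemma 8 with $m=\sigma/2$ gives $\mathcal R\ge\sigma/4$. In the predictive setting with $h\ge1$, the two signals give the same law to the available observations for every $m$, so $\mathcal R=\infty$.

From now on, assume the conditions of Theorem 2 (ii) or Theorem 6 (iii). Condition (5) involves $x$ only on $W\cup(W-A)$. This set lies in an interval of at most $8T+1$ points, so we can fix an interval $\Omega$ of exactly $8N$ points that contains it. It suffices to prove $\mathcal R\ge c\sigma\min\{1,t\}$ for each of the three terms $t$ of $\psi$.

**$2^\circ$. The term $\rho^2\kappa/\sqrt N$.** We use the prior of Harchaoui et al. (2015, Theorem 2), calibrated as in Collier et al. (2017). Let $s=\lfloor\min\{\rho^2,\sqrt N\}\rfloor$ and $\ell=\lfloor N/s\rfloor\ge N/(2s)$. Fix $s$ disjoint groups of $\ell$ roots of unity of degree $N$. Form a set $Z$ by drawing one root from each group, uniformly and independently. Put $x^\circ=0$ and

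$$v_\tau=\frac{\beta}{\sqrt N}\,\mathbb 1_\Omega(\tau)\sum_{\omega\in Z}\omega^\tau,\qquad\phi_i=\frac1N\,\mathbb 1_A(i)\sum_{\omega\in Z}\omega^i,\qquad\beta^2=\frac{\sigma^2}8\ln\Big(1+\frac{\ell}{2s}\Big).$$

Distinct harmonics are orthogonal on any $N$ consecutive points. Therefore $\|\phi\|^2=s/N\le\varepsilon^2$, and $\phi*v=v$ on $W$. For the same reason, $\langle v,v'\rangle=8\beta^2|Z\cap Z'|$, and so

$$E\exp\big(\langle v,v'\rangle/\sigma^2\big)=\Big(1+\frac{e^{8\beta^2/\sigma^2}-1}{\ell}\Big)^s=\Big(1+\frac1{2s}\Big)^s<2.$$

Since $N/s^2\ge1$, Lemma 8 gives

$$\mathcal R\ge\frac{\beta s}{2\sqrt N}\ge c\,\sigma s\sqrt{\frac{\ln(e+N/s^2)}N}.$$

If $\rho^4\le N$, then $\rho^2/2\le s\le\rho^2$, and the bound is at least $c\sigma\rho^2\kappa/\sqrt N$. If $\rho^4>N$, then $s\ge\sqrt N/2$, and the bound is at least $c\sigma$. In the latter case the proof is complete, so we assume $\rho^4\le N$ below.

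**$3^\circ$. The term $\rho^2\theta/\sqrt N$.** Let $\vartheta=\sigma\theta\varepsilon>0$ and $m=\min\{\sigma/4,\rho\vartheta/2\}$. Consider the $N$-periodic chirp (cf. Chu, 1972) and the comb

$$\xi_\tau=\exp\big(\imath\pi\tau(\tau+N)/N\big),\qquad\varpi_\tau=\mathbb 1\{N\text{ divides }\tau\}.$$

They are related by

$$\frac1N\sum_{i\in A}\overline{\xi_{-i}}\,\xi_{\tau-i}=\frac{\xi_\tau}N\sum_{i\in A}e^{-2\pi\imath i\tau/N}=\varpi_\tau. \tag{10}$$

The signal $x^\circ=\vartheta\xi/2$ is simple with oracle $0$. Let

$$v=m\,\mathbb 1_\Omega\,\varpi,\qquad x=x^\circ+v,\qquad\phi_i=\frac{2m}{N\vartheta}\,\overline{\xi_{-i}}\,\mathbb 1_A(i).$$

Then $\|\phi\|=2m/(\vartheta\sqrt N)\le\varepsilon$, and (10) gives $\phi*x^\circ=m\varpi$. Thus $x-\phi*x=x^\circ-\phi*v$ on $W$. For $\tau\in W$, the sum defining $[\phi*v]_\tau$ has exactly one nonzero term, so

$$|[\phi*v]_\tau|=\frac{2m^2}{N\vartheta}\le\frac{\rho^2\vartheta}{2N}\le\frac\vartheta2.$$

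Hence $x$ is simple. Since $\|v\|^2=8m^2\le\sigma^2/2$, Lemma 8 gives $\mathcal R\ge m/2\ge c\sigma\min\{1,\rho^2\theta/\sqrt N\}$.

**$4^\circ$. The term $\rho D^{1/4}/\sqrt N$.** We may assume $L<2H$. Put

$$n=\min\{2H-L,\lceil T/2\rceil\}\ge D/3,\qquad p=2H+1-n,\qquad A'=[p-H,H].$$

The set $A'$ is contained in $A$, has $n$ points, and is invariant under $i\mapsto p-i$. Since $2n\le H+1$, we have

$$p>L,\qquad p>H,\qquad3(p-H)>p. \tag{11}$$

Draw one independent uniform sign for each orbit $o$ of the reflection $i\mapsto p-i$ on $A'$, and let $\epsilon_i$ be the sign of the orbit of $i$. Orbits have one or two points, so $\sum_o|o|^2\le2n$. Define

$$\gamma=\min\Big\{\varepsilon,\frac{n^{-1/4}}{40}\Big\},\qquad M=\frac{\sigma n^{1/4}}{2\gamma},\qquad\phi_i=\frac{\gamma\epsilon_i}{\sqrt n}\,\mathbb 1_{A'}(i),$$

and

$$x^\circ=M\delta_{-p},\qquad v=M\Delta^{-p}\phi,\qquad w=M\Delta^{-p}\sum_{k=2}^5\phi^{*k},\qquad x=x^\circ+v+w.$$

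*Both signals are simple.* The signal $x^\circ$ vanishes on $W$, so its oracle is $0$. For $x$, we have $\|\phi\|=\gamma\le\varepsilon$ and

$$x-\phi*x=M\Delta^{-p}(\delta_0-\phi^{*6}).$$

By (11), this sequence is supported at $-p<-L$ and at points $\tau\ge6(p-H)-p>p>L$. It therefore vanishes on $W$.

*They are separated at $0$.* By (11), $[\phi^{*k}]_p=0$ for all $k\ne2$. The symmetry of $\phi$ gives $[\phi*\phi]_p=\gamma^2$. Hence

$$x_0-x^\circ_0=M\gamma^2=\sigma\gamma n^{1/4}/2.$$

*Lemma 8 applies.* We have $\langle v,v'\rangle/\sigma^2=(4\sqrt n)^{-1}\sum_o|o|\,\epsilon_o\epsilon'_o$. The inequality $\cosh t\le e^{t^2/2}$ gives $E\exp(\langle v,v'\rangle/\sigma^2)\le e^{1/16}<2$.

For $|\omega|=1$, the value $\phi(\omega)$ is a sum of independent signs whose coefficients have squared moduli adding up to at most $2\gamma^2$. For $k\le5$, Khintchine's inequality gives

$$E|\phi(\omega)|^{2k}\le(2k-1)!!\,(2\gamma^2)^k\le(10\gamma^2)^k.$$

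Averaging over the unit circle yields $E\|\phi^{*k}\|^2\le(10\gamma^2)^k$. Since $\sqrt{10}\,\gamma\le1/2$,

$$E\|w\|\le M\sum_{k=2}^5(\sqrt{10}\,\gamma)^k\le20M\gamma^2=10\,\sigma\gamma n^{1/4}\le\sigma/4.$$

We conclude that $\mathcal R\ge\sigma\gamma n^{1/4}/4\ge c\sigma\min\{1,\varepsilon D^{1/4}\}$. ∎

### A.2. Proof of Theorem 3 and of Theorem 6 (ii)

**Lemma 9.** *Let $q$ be supported on $A$, let $v$ be supported on $U$, and let $S\subset\Gamma$. The distance in $\mathbb C^{I_0}$ from $q*v$ to the span of the vectors $(\omega^{-\tau})_{\tau\in I_0}$, $\omega\in S$, is at most*

$$\min\Big\{\|q\|\max_{\omega\in\Gamma\setminus S}|v(\omega)|,\ \ \|v\|\max_{\omega\in\Gamma\setminus S}|q(\omega)|\Big\},$$

*where a maximum over the empty set is $0$.*

**Proof.** The support of $q*v$ lies in $I_0+A-A$. Each of its points is within $2N-2$ of each point of $I_0$. Fourier inversion on $\Gamma$ is therefore free of aliasing on $I_0$:

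$$[q*v]_\tau=\frac1{2N}\sum_{\omega\in\Gamma}q(\omega)v(\omega)\omega^{-\tau},\qquad\tau\in I_0.$$

The terms with $\omega\in S$ lie in the span. The sum of the other terms has squared norm $(2N)^{-1}\sum_{\omega\notin S}|q(\omega)v(\omega)|^2$ over a full period, and at most this over $I_0$. Bound one factor by its maximum and apply (4) to the other. ∎

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): a $\lambda$-Lipschitz function of $\zeta$ exceeds its mean by more than $\lambda u$ with probability at most $e^{-u^2/2}$. In particular, for a fixed matrix $Q$ with Frobenius norm $\|Q\|_F$,

$$P\big(\|Q\zeta\|>\sqrt2\,\|Q\|_F+u\|Q\|\big)\le e^{-u^2/2}. \tag{12}$$

Also, a linear form in $\zeta$ whose coefficient vector has norm at most $\lambda$ exceeds $\lambda u$ in modulus with probability at most $e^{-u^2/2}$.

By scaling, assume $\varsigma=1$, so that $\sigma=1/\sqrt3$. Put $\Lambda=\rho(\kappa+\theta+u)\le B$. Since $\kappa\ge\sqrt2$ and $u,\rho\ge1$, we have $u+1\le\Lambda$ and $2\rho\le\Lambda$. Let $\phi$ be the oracle, and write

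$$g=x-\phi*x,\qquad f=x-\phi*y^{(1)}=g-\phi*\zeta^{(1)}.$$

The proof uses six inequalities, labelled (E1) to (E6). Each fails with probability at most $e^{-u^2/2}$, and we work on the event where all of them hold.

**$1^\circ$. The error of the oracle.** The set $K=U\cup I$ lies in $W$ and has at most $3N$ points. By (5), $\|g\|_K\le\theta\rho$. Convolution with $\phi$ has operator norm at most $\sum_i|\phi_i|\le\rho$, so (12) gives

$$\|\phi*\zeta^{(1)}\|_K\le\rho(\sqrt6+u). \tag{E1}$$

Consequently,

$$\|f\|_K\le2\Lambda. \tag{13}$$

**$2^\circ$. The dimension of $V$.** For $v$ supported on $U$, let

$$\Phi(v)=\Big[\sum_{\omega\in\Gamma}\big(|v(\omega)|/\sqrt{2N}-\kappa\big)_+^2\Big]^{1/2}.$$

By (4), $\Phi$ is 1-Lipschitz. For $v=\mathbb 1_U\zeta^{(1)}$, the variable $|v(\omega)|/\sqrt{2N}$ exceeds $t$ with probability at most $e^{-t^2/2}$. Hence

$$E\,\Phi^2(\mathbb 1_U\zeta^{(1)})\le2N\int_0^\infty2t\,e^{-(\kappa+t)^2/2}\,dt\le4Ne^{-\kappa^2/2}\le4\rho^4,$$

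and concentration gives

$$\Phi(\mathbb 1_U\zeta^{(1)})\le2\rho^2+u. \tag{E2}$$

The oracle is feasible in (8), and $z^\phi=\mathbb 1_U(\zeta^{(1)}+f)$. By (13) and (E2),

$$\Psi(\widehat b)^{1/2}\le\Phi(z^\phi)+1\le2\rho^2+u+2\Lambda+1\le2\rho^2+3\Lambda.$$

Each frequency with $|z^{\widehat b}(\omega)|>2\kappa\sqrt{2N}$ contributes at least $\kappa^2\ge2$ to $\Psi(\widehat b)$. By (4), at most $2\rho^2$ frequencies have $|\widehat b(\omega)|>1$. Thus $k=\dim V$ satisfies $k\le\Psi(\widehat b)/2+2\rho^2+2D$, and

$$\sqrt{2k}\le2\rho^2+4\Lambda+2\sqrt D.$$

The projector $\Pi$ depends only on $y^{(1)}$. Applying (12) conditionally on $y^{(1)}$, we get

$$\|\Pi\zeta^{(2)}\|\le\sqrt{2k}+u. \tag{E3}$$

Each of $u\rho^2$, $u\Lambda$ and $u\sqrt{2D}$ is at most $B^2$. Therefore

$$u\,\|\Pi\zeta^{(2)}\|\le(2+5+\sqrt2)B^2\le9B^2. \tag{14}$$

**$3^\circ$. The pilot estimate.** Let $r=x-\widehat b*x$. For $\tau\in I_0$ we have $\tau-A\subset U$, so (7) reads

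$$r=\phi*z^{\widehat b}+f-\widehat b*(\mathbb 1_Uf)\qquad\text{on }I_0.$$

Apply Lemma 9 to the two convolutions, using the definition of $S$. Since $V$ contains every vector supported on $J$, we obtain, for $r$ restricted to $I$,

$$\|(1-\Pi)r\|\le2\kappa\sqrt{2N}\,\varepsilon+\|f\|_{I_0}+\|f\|_U\le7\Lambda. \tag{15}$$

Conditionally on $y^{(1)}$, (12) also gives

$$\|\widehat b*\zeta^{(2)}\|_I\le\rho(\sqrt2+u)\le\Lambda. \tag{E4}$$

Let $Y:\mathbb C^A\to\mathbb C^I$ map $a$ to the restriction of $a*y^{(1)}$ to $I$. Then $x=Y\phi+f$ on $I$, and the definition of $\widetilde x$ gives

$$\widetilde x=Y\phi+w+\Pi\zeta^{(2)},\qquad w=f-(1-\Pi)r+(1-\Pi)(\widehat b*\zeta^{(2)}).$$

By (13), (15) and (E4), $\|w\|\le10B$.

**$4^\circ$. The ridge filter.** We have $\widehat a=G\widetilde x$, where $G=(Y^*Y+\mu^2)^{-1}Y^*$ and $\mu=B/\varepsilon$. The singular value decomposition of $Y$ shows that

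$$\|G\|\le\frac1{2\mu},\qquad\|GY\|\le1,\qquad\|YG\|\le1,\qquad\|(1-YG)Y\|\le\frac\mu2.$$

Write $\widehat a=a^0+a^1$, with $a^0=G(Y\phi+w)$ and $a^1=G\Pi\zeta^{(2)}$. Then

$$\|a^0\|\le\varepsilon+\frac{10B}{2\mu}=6\varepsilon, \tag{16}$$

and

$$\|x-Ya^0\|_I=\|f+(1-YG)Y\phi-YGw\|_I\le2B+\tfrac12B+10B=12.5\,B. \tag{17}$$

By (14), (16) and $u\le B$,

$$u\|\widehat a\|\le6\varepsilon B+\frac{9B^2}{2\mu}=10.5\,\varepsilon B. \tag{18}$$

**$5^\circ$. The error at $0$.** For every filter $a$ supported on $A$, commutativity gives

$$x_0-[a*x]_0=g_0+[\phi*(x-a*y^{(1)})]_0-[a*f]_0.$$

The two convolutions on the right involve $x-a*y^{(1)}$ and $f$ only on $I$. Taking $a=\widehat a$, we find

$$x_0-\widehat x=g_0+[\phi*(x-Ya^0)]_0-[a^0*f]_0-X-[\widehat a*\zeta^{(3)}]_0, \tag{19}$$

where $X=[\phi*(Ya^1)]_0+[a^1*f]_0$.

By (5), (13), (16), (17) and the Cauchy–Schwarz inequality, the first three terms of (19) are bounded in modulus by $\varepsilon B$, $12.5\,\varepsilon B$ and $12\,\varepsilon B$.

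Conditionally on $y^{(1)}$, the variable $X$ is a linear form in $\zeta^{(2)}$. Its coefficient vector has norm at most $\varepsilon\|YG\|+\|f\|_I\|G\|$, and so

$$|X|\le u\Big(\varepsilon+\frac{\|f\|_I}{2\mu}\Big). \tag{E5}$$

By (13), the right-hand side is at most $2u\varepsilon\le2\varepsilon B$.

Finally, $\widehat a$ is independent of $\zeta^{(3)}$, so

$$|[\widehat a*\zeta^{(3)}]_0|\le u\|\widehat a\|. \tag{E6}$$

By (18), this is at most $10.5\,\varepsilon B$.

Adding the five bounds gives $|x_0-\widehat x|\le38\,\varepsilon B$. In the original scale this is $38\sqrt3\,\sigma\varepsilon B\le66\,\sigma\varepsilon B$, which is (9). ∎

### A.3. Proof of Corollary 5

Let $m=\lfloor\log_2N^{1/4}\rfloor$. For $0\le j\le m$, put $\rho_j=2^j$ and $u_j=\sqrt{u^2+2(m-j+1)}$, and let $\kappa_j$ be the value of $\kappa$ at $\rho_j$. Since $N/\rho_j^4\ge16^{m-j}$, we have $\kappa_j^2\ge2(m-j+1)$, and so $u_j\le u+\kappa_j$.

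Run Algorithm A with $L=2T$ and parameters $(\rho_j,\theta,u_j)$. Let $C_j$ be the closed disc centred at its output, with the radius given by (9). Let $C_{m+1}$ be the closed disc with centre $y_0$ and radius $\sigma u$. Take the smallest $j$ for which $\bigcap_{i\ge j}C_i$ is nonempty, and let $\bar x$ be a point of this intersection.

Let $x\in\mathcal S_{2T,T}(\theta,\rho)$. Let $j_*$ be the smallest $j\le m$ with $\rho_j\ge\rho$, and put $j_*=m+1$ if there is none. The classes increase with $\rho$. Hence $x_0$ belongs to all $C_i$ with $i\ge j_*$, except on an event of probability at most

$$e^{-u^2/2}\Big(1+6\sum_{i\ge1}e^{-i}\Big)\le5e^{-u^2/2}.$$

Outside this event, both $x_0$ and $\bar x$ lie in $C_{j_*}$, and it remains to bound the radius of this disc.

If $j_*\le m$, then $\rho_{j_*}\le2\rho$ and $\kappa_{j_*}\le\kappa$, so the radius is at most $C\sigma\rho^2(\kappa+\theta+u)/\sqrt N$. If $j_*=m+1$, then $\rho>N^{1/4}/2$, and the radius is $\sigma u\le4\sigma\rho^2u/\sqrt N$. ∎
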